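# A Short Proof of the Convergence Theorem for the Adaptive Newton Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Lacotte, Wang and Pilanci (2021) introduced a Newton sketch that doubles its sketch size whenever a progress test fails. Their main theorem bounds its iterations, sketch size and running time in terms of the effective dimension of the Hessian. We give a short proof for the same algorithm by controlling one vector, the error in the Newton direction. A single Taylor expansion handles both phases, and Cauchy–Schwarz justifies the stopping rule. For sparse sketches, the only probabilistic input is a second moment. Two sketch-size bounds printed for the Hadamard sketch are false, and we give counterexamples. We prove corrected forms of these two bounds and all the other bounds of the theorem, one of them improved by a factor of the effective dimension.

## 1 Introduction

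The problem is to compute

$$x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\,\{f(x):=f_0(x)+g(x)\},$$

where $f_0$ and $g$ are closed, convex and self-concordant, and $\nabla^2g\succeq\mu I$ with $\mu>0$. A factorization $\nabla^2f_0(x)=A^\top A$, with $A=A(x)\in\mathbb R^{n\times d}$, is available. Newton's method uses

$$H=H(x):=A^\top A+\nabla^2g(x),\qquad v_{\rm ne}:=-H^{-1}\nabla f(x).$$

The Newton sketch (Pilanci & Wainwright, 2017) samples a matrix $S\in\mathbb R^{m\times n}$ and uses

$$H_S:=A^\top S^\top SA+\nabla^2g(x),\qquad v:=-H_S^{-1}\nabla f(x).$$

Lacotte, Wang and Pilanci (2021), hereafter LWP, choose $m$ adaptively. Their main result, Theorem 3 of that paper, says that the method reaches accuracy $\delta$ at a prescribed rate between linear and quadratic. The sketch size is governed by the effective dimension

$$\overline d_\mu:=\sup_{f(x)\le f(x_0)}\operatorname{tr}\big(A^\top A(A^\top A+\mu I)^{-1}\big),$$

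which the algorithm does not know.

**Contributions.** The proof of LWP passes through a comparison theorem and seven lemmas, and it imports its embedding bounds. The proof below uses three lemmas and derives the embedding bounds it needs. It rests on three observations.

1. The progress tests need only $v\approx v_{\rm ne}$. It is enough to examine steps of local length at most $1/80$, so one Taylor expansion replaces the separate analyses of the two phases.
2. A premature stop requires the sketch to inflate the norm of one fixed vector. No matrix concentration is needed to make this unlikely.
3. The number of iterations at any one sketch size is bounded deterministically. Accuracy is therefore needed at only one sketch size.

Theorem 1 gives the result for every rate, and Corollary 1 recovers the cases listed by LWP. Two of their bounds cannot be proved as printed, as Proposition 1 shows. Their Lemma 1 uses a Hadamard embedding bound in the form printed by Cohen, Nelson and Woodruff (2015), where the logarithm does not multiply the dimension. This appears to be a misprint, since the latter authors themselves recall that the factor is necessary.

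**Other related works.** The closest arguments are those of LWP and of Pilanci and Wainwright (2017). Romanov, Zhang and Pilanci (2024) extend the latter, still assuming accuracy in operator norm. Doubling schemes for quadratic objectives appear in Lacotte and Pilanci (2020; 2021). We know of no other proof of the adaptive theorem.

Our ingredients are classical. Judging a step by its relative error is the viewpoint of inexact Newton methods (Dembo, Eisenstat & Steihaug, 1982). Pairing a coarse embedding with one accurate matrix–vector product comes from sketched least squares (Sarlós, 2006; Drineas et al., 2011). The second-moment calculation is standard for sparse embeddings (Nelson & Nguyên, 2013). The higher-moment calculation follows Rudelson (1999) and Rudelson and Vershynin (2007). Our first counterexample adapts the coupon-collector example presented by Tropp (2011, §3.3).

### 1.1 Notations and background

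We write $\|\cdot\|$ for the Euclidean or operator norm, $\|w\|_H:=(w^\top Hw)^{1/2}$, and $[X]_q:=(\mathbb E\|X\|^q)^{1/q}$. The bounds of LWP contain the factor $\log\overline d_\mu$ and are void when $\overline d_\mu\le1$, in particular when $d=1$. We assume $d\ge2$ and set

$$k:=\max\{2,\overline d_\mu\}\le d,\qquad L:=\log(d/\delta).$$

Let $D$ be diagonal with independent uniform signs $\sigma_1,\dots,\sigma_n$. We use two sketches.

- The sparse Johnson–Lindenstrauss transform (SJLT) has $i$-th column $\sigma_ie_{h(i)}$, where the $h(i)$ are independent and uniform in $\{1,\dots,m\}$.
- The subsampled randomized Hadamard transform (SRHT) consists of $m$ independent uniformly chosen rows of $W_nD/\sqrt m$. Here $W_n$ is the $\pm1$ Walsh–Hadamard matrix, and $n$ is padded to a power of two.

We quote four general inequalities. Let $\lambda(x):=\|v_{\rm ne}\|_H$ be the Newton decrement. If $r=\|w\|_{H(x)}<1$, then $x+w\in\operatorname{dom}f$ and

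$$(1-r)^2H(x)\preceq H(x+w)\preceq(1-r)^{-2}H(x)\tag{1}$$

(Nesterov, 2003, Theorems 4.1.5 and 4.1.6). Moreover,

$$f(x)-f(x^*)\le\lambda(x)^2\quad\text{if }\lambda(x)\le0.68\tag{2}$$

(Boyd & Vandenberghe, 2004, §9.6.3).

The other two are Khintchine inequalities, used only for the SRHT. Let $\epsilon$ be a vector of independent uniform signs and let $q\ge1$. For a fixed matrix $B$, and a fixed matrix $Z$ with rows $z_1^\top,\dots,z_m^\top$,

$$[B\epsilon]_q\lesssim\|B\|_F+\sqrt q\,\|B\|,\tag{3}$$

$$\Big[\sum_i\epsilon_iz_iz_i^\top\Big]_q\lesssim\sqrt{q+\log m}\;\max_i\|z_i\|\;\|Z\|,\tag{4}$$

with absolute constants. See Rudelson and Vershynin (2013, Theorem 2.1) for (3), and (2007, Lemma 3.5 and Remark 3.6) for (4).

### 1.2 Organization of the paper

Section 2 states the three lemmas. Section 3 gives the algorithm and its guarantees, which are proved in Appendix A. Appendix B contains the counterexamples and the non-adaptive case. Neither is used in the main proof.

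## 2 Preliminaries

A *draw at $x$* samples a fresh sketch and computes $v$ and $\tilde\lambda:=(-\nabla f(x)^\top v)^{1/2}$. We call the draw *$\theta$-accurate* if

$$\|v-v_{\rm ne}\|_H\le\theta\,\lambda(x).$$

*Backtracking* returns $x^+=x+sv$, where $s$ is the largest of $1,b,b^2,\dots$ such that

$$f(x+sv)\le f(x)-as\tilde\lambda^2.\tag{5}$$

We keep the parameters of LWP, with their choice $\varepsilon=1/8$ substituted. Thus $a\in(0,17/98)$, $b\in(0,1)$, the rate parameter is $\tau\in[0,1]$, and

$$\eta=\tfrac18\big(\tfrac{17}{98}-a\big)\big(\tfrac79\big)^3,\qquad \nu=\frac{ab\eta^2}{1+9\eta/7},\qquad \alpha=\big(\tfrac97\big)^{1/2}\big(\tfrac87\big)^{\tau/2}\big(0.57+\tfrac{16^\tau}{15}\big).$$

In particular,

$$\eta<\tfrac1{90},\qquad \nu\le ab\eta^2,\qquad \tfrac12+16^{\tau-1}\le\alpha<2,\qquad \alpha\eta^\tau\le\tfrac34.$$

The first lemma is deterministic. It says that accurate draws make progress.

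**Lemma 1 (One step).** *Consider a $\theta$-accurate draw at $x$ with $\tilde\lambda>0$ and $\theta\le\frac1{20}\min\{1,\tilde\lambda^\tau\}$.*

*(a) If $\tilde\lambda>\eta$, then $f(x^+)\le f(x)-\nu$.*

*(b) If $\tilde\lambda\le\eta$, then every $\frac1{20}$-accurate draw at $x^+$ satisfies*
$$\tilde\lambda^+\le(\tfrac12+16^{\tau-1})\,\tilde\lambda^{1+\tau}\le\alpha\tilde\lambda^{1+\tau}.$$

In the next two lemmas, $x$ is a fixed point with $f(x)\le f(x_0)$.

**Lemma 2 (Large sketches are accurate).** *Let $\theta\in(0,1]$ and $p\in(0,1/2)$. A draw at $x$ is $\theta$-accurate with probability at least $1-p$ in each of the following cases.*

*(a) $S$ is an SJLT or an SRHT, and $m\ge8(k^2+k\theta^{-2})/p$.*

*(b) $S$ is an SRHT and, for a suitable absolute constant $C$,*
$$m\ge C\Big(k\log\frac kp+\frac1{\theta^2}\Big(k+\log\frac1p\,\log\frac1{p\theta}\Big)\Big).$$

We denote by $m(\theta,p)$ the smallest of these thresholds that applies to the sketch in use.

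**Lemma 3 (Premature stops are rare).** *Let $\delta\in(0,1/2)$ and $0<\gamma\le\delta/2$. If $f(x)-f(x^*)>\delta$, then for either sketch and every $m\ge1$,*
$$\mathbb P(\tilde\lambda^2\le\gamma)\le\frac{32\gamma^2}{m\delta^2}.$$

## 3 The adaptive Newton sketch

The following is Algorithm 2 of LWP when the stopping threshold is $\gamma=\delta/d$.

> **Algorithm 1.** Start with $x=x_0$ and $m=m_0$.
>
> 1. Draw $(v,\tilde\lambda)$ at $x$.
> 2. If $\tilde\lambda^2\le\gamma$, return $x$. Otherwise compute $x^+$ by backtracking.
> 3. *Damped test, used when $\tilde\lambda>\eta$.* If $f(x^+)\le f(x)-\nu$, set $x\leftarrow x^+$ and go to 1.
> 4. *Local test, used when $\tilde\lambda\le\eta$.* Draw $(v^+,\tilde\lambda^+)$ at $x^+$. If $\tilde\lambda^+\le\alpha\tilde\lambda^{1+\tau}$, set $(x,v,\tilde\lambda)\leftarrow(x^+,v^+,\tilde\lambda^+)$ and go to 2.
> 5. If the test failed, double $m$ and go to 1.

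An *iteration* is a visit to line 2. Put $\beta_0=\eta$ and $\beta_{j+1}=\alpha\beta_j^{1+\tau}$, and define

$$N:=\frac{f(x_0)-f(x^*)}{\nu},\qquad K:=\min\{j\ge0:\beta_j^2\le\gamma\},\qquad Q:=N+K+1.$$

We have $\beta_{j+1}\le\frac34\beta_j$. For $\tau>0$ we also have $\alpha^{1/\tau}\beta_j=(\alpha^{1/\tau}\eta)^{(1+\tau)^j}$, so $K$ equals the quantity $T_{\tau,\alpha,\gamma}$ of LWP whenever the latter is positive. With $\gamma=\delta/d$, it follows that $K=O(L)$ for $\tau=0$ and $K=O(\log L)$ for $\tau=1$.

**Theorem 1 (Convergence of the adaptive Newton sketch).** *Let $\tau\in[0,1]$, let $\delta,p_0\in(0,1/2)$, and let $0<\gamma\le\delta/2$. Suppose that $m_0\ge128\,Q\gamma^2/(p_0\delta^2)$, and set*

$$\overline m:=\max\Big\{m_0,\ m\Big(\frac{\gamma^{\tau/2}}{20},\frac{p_0}{2Q}\Big)\Big\},\qquad J:=1+\lceil\log_2(\overline m/m_0)\rceil.$$

*With probability at least $1-p_0$, all of the following hold:*

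- *Algorithm 1 returns a point $x$ with $f(x)-f(x^*)\le\delta$.*
- *Every sketch has fewer than $2\overline m$ rows.*
- *There are at most $N+(K+1)J$ iterations and at most that many draws.*

For $\gamma=\delta/d$, the hypothesis reads $m_0\ge128Q/(p_0d^2)$. One may instead take $\gamma=\delta/2$ and $m_0\ge32Q/p_0$. This removes the factor $d^\tau$ that LWP pay for adaptivity.

### 3.1 Time and memory guarantees

As LWP do in their proof, we treat $N$ as a constant and charge for sketching and linear solves, with $\nabla^2g$ cheap to invert. Forming $SA$ costs $O(nd)$ for the SJLT and $O(nd\log m)$ for the SRHT. A solve, done directly or through the Woodbury identity, costs $O(md\min\{m,d\})$. With the algorithms of Strassen (1969) it costs $O(md\min\{m,d\}^{0.81})$.

**Corollary 1.** *Take $\gamma=\delta/d$ and $N=O(1)$. Choose $p_0$ and $m_0$ as in a row of Table 1, with a large enough constant in $m_0$. With probability at least $1-p_0$, Algorithm 1 returns a $\delta$-accurate point within the bounds of that row.*

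**Table 1.** Entries are up to constants. The last column is needed only for the time bound. Row 3 assumes $L^2\lesssim k$, which the printed statement presupposes because its initial size cannot exceed its final size.

| | Sketch, $\tau$ | $p_0$ | $m_0$ | Sketch size | Iterations | Time | $n\gtrsim$ |
|---|---|---|---|---|---|---|---|
| 1 | SJLT, 0 | any | $\frac L{p_0}$ | $\frac{k^2L}{p_0}$ | $L\log k$ | $ndL\log k$ | $\big(\frac{k^2L}{p_0}\big)^2$ |
| 2 | SJLT, 1 | any | $\frac{d\log L}{\delta p_0}$ | $\frac{kd\log L}{\delta p_0}$ | $\log L\log k$ | $nd\log L\log k$ | $\big(\frac{kd\log L}{\delta p_0}\big)^2$ |
| 3 | SRHT, 0 | $\frac1k$ | $L^2$ | $k\log k$ | $L\log k$ | $ndL\log^2k$ | $\frac{k^2}{\log k}$ |
| 4 | SRHT, 1 | $\frac1k$ | $\frac{dL}\delta$ | $\frac d\delta(k+L\log k)$ | $\log L\log k$ | $ndL\log L\log k$ | $\big(\frac{kd}\delta\big)^2$ |
| 5 | SRHT, 1 | $\frac\delta d$ | $\frac{dL}\delta$ | $\frac d\delta(k+L^2)$ | $\log L\log k$ | $ndL\log L\log k$ | $\big(\frac{kd}\delta\big)^2$ |

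Row 1 is as in LWP. Row 2 improves their sketch size by a factor $k$ and their condition on $n$ by a factor $k^2$. For the SRHT with $\tau=1$, LWP use $p_0\asymp1/k$ in their table and proof, but $p_0\asymp\delta/d$ in the statement of the theorem. Row 4 is the first version, unchanged, and row 5 is the second.

Rows 3 and 5 differ from LWP only in the sketch size, which they print as $k$ and $\frac d\delta(k+L\log k)$ respectively. To keep the printed condition on $n$ with the larger sketches, the time bounds in these two rows use Strassen's algorithms. With classical multiplication they hold for $n\gtrsim\overline m^2$.

The two printed sizes fail for the algorithm itself, so no other analysis could recover them.

**Proposition 1 (Two printed bounds are false).** *Run Algorithm 1 with the SRHT and $\gamma=\delta/d$. There are quadratic instances, with $N<1$ and $n$ arbitrarily large, that behave as follows.*

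*(a) With $\tau=0$, $\delta=1/4$ and $\overline d_\mu\asymp d\to\infty$, the sketch size exceeds $\frac12d\log d$ with probability tending to one, for any $m_0$.*

*(b) Fix $0<c_1<c_2$. With $\tau=1$, $d=4$, $\overline d_\mu=2$ and $m_0\ge c_1dL/\delta$, the sketch size exceeds $c_2dL/\delta$ with probability $\Omega(\sqrt\delta)$ as $\delta\to0$.*

## References

- Boyd, S. and Vandenberghe, L. *Convex Optimization*. Cambridge University Press, 2004.
- Cohen, M. B., Nelson, J., and Woodruff, D. P. Optimal approximate matrix product in terms of stable rank. arXiv:1507.02268, 2015.
- Dembo, R. S., Eisenstat, S. C., and Steihaug, T. Inexact Newton methods. *SIAM J. Numer. Anal.* 19, 1982.
- Drineas, P., Mahoney, M. W., Muthukrishnan, S., and Sarlós, T. Faster least squares approximation. *Numer. Math.* 117, 2011.
- Lacotte, J. and Pilanci, M. Effective dimension adaptive sketching methods for faster regularized least-squares optimization. *NeurIPS*, 2020.
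- Lacotte, J. and Pilanci, M. Fast convex quadratic optimization solvers with adaptive sketching-based preconditioners. arXiv:2104.14101, 2021.
- Lacotte, J., Wang, Y., and Pilanci, M. Adaptive Newton sketch: Linear-time optimization with quadratic convergence and effective Hessian dimensionality. *ICML*, 2021. arXiv:2105.07291.
- Nelson, J. and Nguyên, H. L. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. *FOCS*, 2013.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Springer, 2003.
- Pilanci, M. and Wainwright, M. J. Newton sketch: A near linear-time optimization algorithm with linear-quadratic convergence. *SIAM J. Optim.* 27, 2017.
- Romanov, E., Zhang, F., and Pilanci, M. Newton meets Marchenko–Pastur: Massively parallel second-order optimization with Hessian sketching and debiasing. arXiv:2410.01374, 2024.
- Rudelson, M. Random vectors in the isotropic position. *J. Funct. Anal.* 164, 1999.
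- Rudelson, M. and Vershynin, R. Sampling from large matrices: An approach through geometric functional analysis. *J. ACM* 54, 2007. Numbering as in arXiv:math/0503442.
- Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, 2013.
- Sarlós, T. Improved approximation algorithms for large matrices via random projections. *FOCS*, 2006.
- Strassen, V. Gaussian elimination is not optimal. *Numer. Math.* 13, 1969.
- Tropp, J. A. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* 3, 2011.

## A Proof of main results

### A.1 Proof of Lemma 1

Change coordinates linearly so that $H(x)=I$. Then $\lambda=\|\nabla f(x)\|$ and $\|v+\nabla f(x)\|\le\theta\lambda$. Since $\theta\le1/20$, we get $|\tilde\lambda^2-\lambda^2|\le\lambda^2/20$ and $\|v\|\le1.05\lambda$. Thus every $\frac1{20}$-accurate draw satisfies

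$$\tilde\lambda\le1.1\,\lambda,\qquad \max\{\lambda,\|v\|_H\}\le1.1\,\tilde\lambda.\tag{6}$$

For $\|w\|\le1/80$, inequality (1) gives $\|H(x+w)-I\|\le2.1\|w\|$ and $\lambda(x+w)\le1.02\|\nabla f(x+w)\|$. Taylor's formula then gives

$$f(x+w)\le f(x)+\nabla f(x)^\top w+0.52\|w\|^2,\qquad \|\nabla f(x+w)-\nabla f(x)-w\|\le1.05\|w\|^2.\tag{7}$$

If $0<s\le\min\{1,\eta/\tilde\lambda\}$, then $\|sv\|\le1.1\eta<1/80$, and so

$$f(x+sv)-f(x)\le-s\tilde\lambda^2+0.52\,(1.1s\tilde\lambda)^2\le-\tfrac13s\tilde\lambda^2.$$

Every such $s$ therefore satisfies (5).

(a) Backtracking returns $s\ge b\eta/\tilde\lambda$. By (5), $f$ decreases by at least $ab\eta\tilde\lambda\ge\nu$.

(b) Backtracking returns $s=1$. By (6) and (7),

$$\tilde\lambda^+\le1.1\cdot1.02\,\big(\theta\lambda+1.05\|v\|^2\big)\le\big(0.07+1.43\,\tilde\lambda^{1-\tau}\big)\tilde\lambda^{1+\tau}.$$

The last bracket is at most $\frac12+16^{\tau-1}$, because $\tilde\lambda^{1-\tau}\le16^{\tau-1}\le1$. ∎

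### A.2 Proof of Lemma 2

Write $H^{-1/2}\nabla f(x)=\lambda u$ with $\|u\|=1$, and set

$$M:=AH^{-1/2},\qquad E:=M^\top(S^\top S-I)M.$$

Since $H\succeq A^\top A+\mu I$, we have $\|M\|\le1$ and $\|M\|_F^2\le k$. From $H^{-1/2}H_SH^{-1/2}=I+E$ we obtain

$$H^{1/2}(v-v_{\rm ne})=\lambda\,(I+E)^{-1}Eu.$$

Hence the draw is $\theta$-accurate whenever

$$\|E\|\le\tfrac12\quad\text{and}\quad\|Eu\|\le\tfrac\theta2.\tag{8}$$

(a) For both sketches, $S^\top S-I$ has zero diagonal and off-diagonal entries $\sigma_i\sigma_jG_{ij}$, where $G$ is independent of the signs and $\mathbb EG_{ij}^2=1/m$. Indeed, $G_{ij}$ is the indicator of $h(i)=h(j)$ for the SJLT, and an average of $m$ independent uniform signs for the SRHT. The products $\sigma_i\sigma_j$ with $i<j$ are orthonormal, so for fixed vectors $y,w$,

$$\mathbb E\big(y^\top(S^\top S-I)w\big)^2=\frac1m\sum_{i<j}(y_iw_j+y_jw_i)^2\le\frac2m\|y\|^2\|w\|^2.$$

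Taking each of $y,w$ to be a column of $M$ or the vector $Mu$, and summing over columns, gives

$$\mathbb E\|E\|_F^2\le\frac{2k^2}m,\qquad \mathbb E\|Eu\|^2\le\frac{2k}m,\qquad \mathbb E(u^\top Eu)^2\le\frac2m.\tag{9}$$

By Markov's inequality, (8) fails with probability at most $8(k^2+k\theta^{-2})/m\le p$.

(b) Put $q=\log(2/p)$ and $\ell=q+\log m$. Let $z_i^\top$ be the rows of $Z=\sqrt m\,SM$, and set

$$R=\max_i\|z_i\|,\qquad R_u=\max_i|z_i^\top u|.$$

Each $z_i$ has the law of $M^\top\epsilon$. Apply (3) with exponent $2\ell$. Taking a maximum of $m$ variables costs a factor $m^{1/(2\ell)}\le\sqrt e$, so

$$[R]_{2q}\lesssim\sqrt{k+\ell},\qquad [R_u]_{2q}\lesssim\sqrt\ell.$$

Also $Z^\top Z=m(M^\top M+E)$, whence $[Z]_{2q}^2\le m(1+[E]_q)$.

Given $D$, the matrices $z_iz_i^\top$ are independent with mean $M^\top M$. Symmetrization therefore gives $[E]_q\le\frac2m[Y]_q$ and $[Eu]_q\le\frac2m[Yu]_q$, where $Y=\sum_i\epsilon_iz_iz_i^\top$ has fresh signs. Moreover $Yu=B\epsilon$ for $B=Z^\top\operatorname{diag}(Zu)$, and this matrix satisfies $\|B\|_F\le R\|Z\|$ and $\|B\|\le R_u\|Z\|$. Apply (4) and (3) conditionally on $Z$, and then Cauchy–Schwarz:

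$$[E]_q^2\lesssim\frac{\ell(k+\ell)}m\,(1+[E]_q),\qquad [Eu]_q^2\lesssim\frac{k+q\ell}m\,(1+[E]_q).$$

The hypothesis makes $\ell(k+\ell)/m$ and $(k+q\ell)/(m\theta^2)$ as small as we wish when $C$ is large. To absorb the $\log m$ in $\ell$, note that $m\ge c\,y\log y$ implies $y\log m/m\lesssim(\log c)/c$ for $y\ge2$ and large $c$. Use this with $y=k$ and with $y=2q/\theta^2$.

It follows that $[E]_q\le1/(2e)$, and then that $[Eu]_q\le\theta/(2e)$. By Markov's inequality, each condition in (8) fails with probability at most $e^{-q}=p/2$. ∎

### A.3 Proof of Lemma 3

We have $\lambda^2>3\delta/4$, since otherwise (2) would apply and give $f(x)-f(x^*)\le\delta$. In the notation of A.2, Cauchy–Schwarz yields

$$\tilde\lambda^2=\lambda^2\,u^\top(I+E)^{-1}u\ge\frac{\lambda^2}{1+u^\top Eu}.$$

Thus $\tilde\lambda^2\le\gamma$ forces $u^\top Eu\ge\frac{3\delta}{4\gamma}-1\ge\frac\delta{4\gamma}$. The last bound in (9) and Markov's inequality finish the proof. ∎

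### A.4 Proof of Theorem 1

Call *epoch $j$* the part of the run with $m=2^jm_0$.

**Length of an epoch.** By (5), $f$ never increases. Hence all draws take place in $\{f\le f(x_0)\}$, and at most $N$ damped tests succeed in the whole run.

Once $\tilde\lambda\le\eta$, it stays so for the rest of the epoch, because $\tilde\lambda\le\beta_t$ after $t$ successful local tests. An epoch therefore contains at most $K$ local tests. If it contains $i$ successful damped tests, it has at most $i+K+1\le Q$ iterations and at most $i+K+1$ draws. The first $J$ epochs together have at most $N+(K+1)J$ of each. These bounds hold for every realization of the sketches.

**Number of epochs.** The point and size of each draw are determined by the earlier draws, so Lemmas 2 and 3 apply conditionally on the past. Let $\theta=\gamma^{\tau/2}/20$. Epoch $J-1$, if reached, has $\overline m\le m<2\overline m$. By Lemma 2 and a union bound, all its draws are $\theta$-accurate except with probability $p_0/2$.

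A test is performed only when $\tilde\lambda^2>\gamma$, and then $\theta\le\frac1{20}\min\{1,\tilde\lambda^\tau\}$. So by Lemma 1 no test fails in this epoch. As the epoch is finite, the algorithm returns.

**Accuracy of the output.** An incorrect output requires a draw with $\tilde\lambda^2\le\gamma$ at a point where $f(x)-f(x^*)>\delta$. By Lemma 3, the probability that such a draw ever occurs is at most

$$\sum_{j\ge0}Q\,\frac{32\gamma^2}{2^jm_0\delta^2}=\frac{64\,Q\gamma^2}{m_0\delta^2}\le\frac{p_0}2.\qquad∎$$

### A.5 Proof of Corollary 1

Here $Q=O(L)$ for $\tau=0$ and $Q=O(\log L)$ for $\tau=1$. Since $k\le d$, every listed $m_0$ satisfies $m_0\ge128Q/(p_0d^2)$.

**Sketch size.** Substitute $p=p_0/(2Q)$ and $\theta^{-2}=400(d/\delta)^\tau$ in Lemma 2.

- Rows 1 and 2 follow from part (a).
- Row 3, and row 4 when $k\ge Q$, follow from part (b) with $\log(1/p)\lesssim\log k\le L$.
- Row 4 when $k<Q$ follows from part (a), whose threshold is then $O(Q^3d/\delta)=O(Ld/\delta)$.
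- Row 5 follows from part (b) with $\log(1/p)\lesssim L$.

**Iterations.** In rows 1–4 we have $\overline m/m_0\lesssim k^2$. Hence $J=O(\log k)$, and Theorem 1 gives the claim.

In row 5 we have $J=O(\log k+\log L)$, so Theorem 1 bounds the number of draws by some $T=O(L^2)$. Since $m_0\gtrsim kL+L^2$, Lemma 2(b) makes the first $T$ draws $\frac1{20}$-accurate except with probability $p_0$. We absorb this loss by halving $p_0$. By (6), every successful local test then has

$$\sqrt\gamma/1.1\le\lambda(x)\le1/80,\qquad \lambda(x^+)\le1.1^3\alpha\,\lambda(x)^2\le3\lambda(x)^2.$$

Failed tests do not move $x$. So any stretch without a successful damped test contains $O(\log L)$ successful local tests. The total number of iterations and draws is $O(\log L+J)$, which is within the stated bound.

**Time.** The listed time is the iteration bound times the cost of forming $SA$, since $\log\overline m\lesssim\log k$ in row 3 and $\log\overline m\lesssim L$ in rows 4 and 5. Under the listed conditions on $n$, a solve costs no more:

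- In rows 1 and 2, $\overline m^2d\lesssim nd$.
- In row 3, $\overline m^{1.81}d\lesssim nd$.
- In row 4, $\overline md^2\lesssim ndL$.
- In row 5, $\overline md^{1.81}\lesssim nd$, because $L^2\lesssim(d/\delta)^{0.19}$. ∎

## B Auxiliary results

### B.1 Proof of Proposition 1

If $t\le n$ is a power of two, the first $t$ columns of $W_n$ consist of $n/t$ stacked copies of $W_t$. Each sampled row, restricted to these columns, is thus a uniform row of $W_t$.

(a) Let $d$ be a power of two and let $A$ be $I_d$ padded with zero rows. Take

$$f_0(x)=\tfrac12\|Ax\|^2,\qquad g(x)=\tfrac\mu2\|x\|^2,\qquad \mu=\nu/d,\qquad x_0=\sqrt\nu\,e_1.$$

Then $\overline d_\mu=d/(1+\mu)$ and $N<1$, so no damped test can succeed.

Suppose a draw at $x_0$ misses some row of $W_d$. Then $SAy=0$ for a unit vector $y$ with entries $\pm d^{-1/2}$. Hence $H_Sy=\mu y$ and

$$\tilde\lambda^2\ge(y^\top\nabla f(x_0))^2/\mu\ge1.$$

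The algorithm therefore stays at $x_0$ and doubles $m$.

For $m\le\frac12d\log d$, the number of missed rows has mean $d(1-1/d)^m\gtrsim\sqrt d$. Its variance is at most its mean, because the indicators are negatively correlated. By Chebyshev's inequality it vanishes with probability $O(d^{-1/2})$. A union bound over $O(\log d)$ epochs proves (a).

(b) Here $\gamma=\delta/4$ and $L=\log(1/\gamma)$, and constants may depend on $c_1,c_2$. Put $J_0=1+\lceil\log_2(c_2/c_1)\rceil$ and choose a power of two $t\in[L/(4J_0),L/(2J_0)]$. Let $A$ consist of the first four columns of $W_t/\sqrt t$, padded with zero rows. Take $f_0(x)=\frac12\|Ax\|^2$, $g(x)=\frac12\|x\|^2$ and $x_0=\sqrt\gamma\,e_1$. Then $f(x)=\|x\|^2$ and $\overline d_\mu=2$.

Consider an epoch that starts at $x_0$ with $c_1L/\gamma\le m\le c_2L/\gamma$. With probability $2^{-t}$, its first sketch has $\sigma_1=\dots=\sigma_t=1$. In that case $H_S$ is diagonal, with first entry

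$$2(1+\xi),\qquad \xi=\tfrac12(tX/m-1),\qquad X\sim\operatorname{Bin}(m,1/t).$$

The variable $\xi$ is centered with standard deviation of order $\sqrt\gamma$, and $\operatorname{Var}X\to\infty$. By the central limit theorem, $10\sqrt\gamma\le\xi\le20\sqrt\gamma$ with probability bounded below.

For small $\delta$ we then have $\tilde\lambda^2=2\gamma/(1+\xi)\in(\gamma,\eta^2]$. Backtracking takes the unit step to $x^+=\xi x_0/(1+\xi)$, where $\lambda(x^+)\ge10\gamma$. By Lemma 2(a) and (6), the second draw has $\tilde\lambda^+\ge9\gamma>\alpha\tilde\lambda^2$ with probability at least $1/2$.

So the epoch ends with a failed test at $x_0$ with probability $\Omega(2^{-t})$. At most $J_0$ such failures push $m$ above $c_2L/\gamma$. They occur in succession with probability $\Omega(2^{-tJ_0})=\Omega(\sqrt\delta)$. ∎

### B.2 The non-adaptive method

The same lemmas give Theorem 2 of LWP, with the sketch sizes of Lemma 2. That method accepts every step and stops at $\gamma=3\delta/4$. It uses size $\overline m_2$ after an iterate with $\tilde\lambda\le\eta$, and size $\overline m_1$ otherwise.

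Define $K'$ like $K$, with $0.57+16^\tau/15$ in place of $\alpha$. Take

$$p=\frac{p_0}{N+K'+2},\qquad \overline m_1\ge m\big(\tfrac1{20},p\big),\qquad \overline m_2\ge m\big(\tfrac{\gamma^{\tau/2}}{20},p\big).$$

With probability at least $1-p_0$, the first $\lfloor N\rfloor+K'+2$ draws have the corresponding accuracies. Lemma 1 with $\tau=0$ then allows at most $N$ damped steps, followed by one step that keeps $\tilde\lambda\le\eta$. Lemma 1(b) with the chosen $\tau$ allows at most $K'$ further steps. At termination, (6) gives $\lambda^2\le1.21\cdot\frac34\delta<\min\{\delta,0.68^2\}$, so the output is $\delta$-accurate by (2). ∎
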